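# Optimal Core Size for Kronecker Approximations of the SVD of Blurring Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garvey, Meng and Nagy approximate the singular value decomposition (SVD) of a blurring matrix using Kronecker product bases and a dense core of order $k$. We determine the best spectral norm error of such a factorization when the bases, the position of the core, and the diagonal entries outside it are all free. For $n\times n$ images, zero boundary conditions, and a fixed finitely supported point-spread function (PSF), there are two possibilities. If the PSF is separable or belongs to an explicit family of rank two, no core is needed. Otherwise the optimal error has exact order $n/(n+k)$, for large $n$ and $k\le cn^2$, with constants depending on the PSF. This order is attained by bases independent of the PSF and a core that splits into small blocks. The result is an approximate full SVD, with implicitly stored unitary factors and error $O(n^{-1/3})$, in $O(n^2\log n)$ operations. A second construction gives bounds in terms of the variation of the symbol rather than the width of the PSF.

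## 1. Introduction

We consider image restoration problems
$$d=Kx+e,$$
where $x$ contains the $N=n^2$ pixels of an image, $K$ is a spatially invariant blur, and $e$ is noise. Given an SVD of $K$, one can apply truncated SVD (TSVD) or Tikhonov regularization directly. A dense SVD, however, costs $O(n^6)$ operations. Fast transforms avoid this cost for periodic boundary conditions, and for reflexive conditions with a doubly symmetric PSF [12]. With zero boundary conditions, $K=K_n$ is block Toeplitz with Toeplitz blocks, and these transforms generally fail to diagonalize it.

Kronecker methods instead use approximations
$$\widehat K=(U_A\otimes U_B)\,M\,(V_A\otimes V_B)^*,\qquad M\in\mathcal M(\Lambda). \tag{1.1}$$
The four $n\times n$ factors are unitary, and $\mathcal M(\Lambda)$ is the algebra of matrices whose nonzero entries lie on the diagonal or in $\Lambda\times\Lambda$. We call the block indexed by $\Lambda$ the *core*. An SVD of the core yields an SVD of $\widehat K$.

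Kamm and Nagy [9] take the bases from the leading Kronecker term of $K$ and use no core. Garvey, Meng and Nagy [6] keep these bases, place a core at the $k$ largest singular values of that term, and set the remaining entries to zero. Their experiments show that a core can greatly improve the restoration. This raises a question about the form (1.1) itself: *how accurate can it be if every choice in it is made optimally?* Define
$$E_n(k)=\inf\{\|K_n-\widehat K\|:\ \widehat K\text{ has the form (1.1)},\ |\Lambda|\le k\},$$
where $\|\cdot\|$ is the spectral norm.

We find the order of $E_n(k)$ for every finitely supported PSF. Section 2 identifies a small exceptional family for which $E_n(0)=0$. For all other PSFs, including all those of rank at least three, Theorem 3.5 gives
$$c\,\frac{n}{n+k}\le E_n(k)\le C\,\frac{n}{n+k}\qquad(n\ge C,\quad 0\le k\le cn^2), \tag{1.2}$$
with $c,C>0$ depending on the PSF. A small fixed error $\varepsilon$ therefore requires a core of order $n/\varepsilon$ on large images.

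The core that attains (1.2) is associated with the boundary of the image. It splits into one block for the corners and many small blocks for the edges, so its SVD costs far less than $k^3$. Section 3 describes the construction and its cost, proves (1.2), and gives a variant for wide PSFs. Section 4 contains examples, and Section 5 discusses earlier work.

## 2. Kronecker Sum Decomposition

Vector indices start at zero. For a bounded function $a(\xi)=\sum_j a_je^{\mathrm ij\xi}$, let $T_n(a)=(a_{i-j})_{0\le i,j<n}$, and let $T(a)$ be the corresponding operator on $\ell^2(\mathbb N_0)$. A PSF $(p_{st})$ has symbol
$$f(\xi,\eta)=\sum_{s,t}p_{st}e^{\mathrm i(s\xi+t\eta)}.$$
Its blurring matrix $K_n=T_n(f)$ has entry $p_{i-i',j-j'}$ in position $((i,j),(i',j'))$, and $\|K_n\|\le\|f\|_\infty$.

Until Section 3.4, the PSF has finite support. If the array $(p_{st})$ has rank $R$, then
$$f(\xi,\eta)=\sum_{s=1}^R a^{(s)}(\xi)b^{(s)}(\eta),\qquad K_n=\sum_{s=1}^R T_n(a^{(s)})\otimes T_n(b^{(s)}). \tag{2.1}$$
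The trigonometric polynomials $a^{(s)}$ and $b^{(s)}$ are bases of two $R$-dimensional complex spaces $\mathcal A$ and $\mathcal B$.

**Definition 2.1.** The PSF is *exceptional* if $R\le1$, or if
$$f(\xi,\eta)=c_0+c_1h_1(\xi)+c_2h_2(\eta)+c_3h_1(\xi)h_2(\eta)$$
for complex constants $c_i$ and real-valued trigonometric polynomials $h_1,h_2$.

An exceptional PSF has $E_n(0)=0$ for all $n$. In the first case, use the SVDs of the two factors. In the second, use the eigenvectors of the Hermitian matrices $T_n(h_1)$ and $T_n(h_2)$.

Matrices $A,B,A'$ that are diagonal in a common pair of orthonormal bases satisfy $AB^*A'=A'B^*A$. The next lemma shows how rarely Toeplitz operators do so. For $\mathcal A\ne0$, let $d_-$ and $d_+$ be the smallest and largest frequencies occurring in $\mathcal A$, and put $d=d_+-d_-$. Fix $g\in\mathcal A$ with $g_{d_-}g_{d_+}\ne0$. If $\dim\mathcal A\ge2$, then $d\ge1$.

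**Lemma 2.2.** *Suppose that $\dim\mathcal A\ge2$ and*
$$T(a)T(b)^*T(a')=T(a')T(b)^*T(a)\qquad\text{for all }a,b,a'\in\mathcal A. \tag{2.2}$$
*Then $\mathcal A=\operatorname{span}\{1,h\}$ for a real-valued $h$.*

*Proof.* Taking adjoints shows that the conjugate space $\overline{\mathcal A}$ also satisfies (2.2).

Suppose first that $d_-\ge0$. Choose a nonzero $a\in\mathcal A$ with $a_{d_-}=0$. Row $d_-$ of $T(a)$ vanishes, and row $d_-$ of $T(g)$ is $g_{d_-}e_0^*$. Thus the $(d_-,0)$ entry of $T(g)T(a)^*T(a)$ is $g_{d_-}\sum_j|a_j|^2\ne0$, whereas that of $T(a)T(a)^*T(g)$ is zero. This contradicts (2.2). The same argument for $\overline{\mathcal A}$ excludes $d_+\le0$. Hence $d_-<0<d_+$.

Let $S$ be the unilateral shift. For a symbol $\varphi$, write $\varphi^+=(\varphi_1,\varphi_2,\dots)^T$ and $\varphi^-=(\varphi_{-1},\varphi_{-2},\dots)$. The identities $S^*T(\varphi)S=T(\varphi)$ and $I=SS^*+e_0e_0^*$ give
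$$S^*T(\varphi)T(\psi)S-T(\varphi)T(\psi)=\varphi^+\psi^-, \tag{2.3}$$
$$S^*T(\varphi)T(\psi)T(\chi)S-T(\varphi)T(\psi)T(\chi)=T(\varphi)\psi^+\chi^-+\varphi^+e_0^*T(\psi)T(\chi)S. \tag{2.4}$$

Take any $a\in\mathcal A$ with $a_{d_+}=0$. Applying (2.4) to both sides of $T(g)T(\bar g)T(a)=T(a)T(\bar g)T(g)$ yields
$$T(g)\bar g^{\,+}a^-+g^+r_1=T(a)\bar g^{\,+}g^-+a^+r_2$$
for some row vectors $r_1,r_2$. Entry $d-1$ of $T(g)\bar g^{\,+}$ is $g_{d_+}\overline{g_{d_-}}\ne0$. That entry vanishes in each of $g^+$, $a^+$ and $T(a)\bar g^{\,+}$. Comparing rows $d-1$ gives $a^-=0$.

In particular $a_{d_-}=0$, so the same reasoning applies to $\bar a\in\overline{\mathcal A}$ and gives $a^+=0$. The hyperplane $\{a\in\mathcal A:a_{d_+}=0\}$ therefore consists of constants, and $\mathcal A=\operatorname{span}\{1,g\}$.

Now (2.2) with $a'=1$ shows that $T(g)$ is normal. By (2.3),
$$g^+(g^+)^*=\bar g^{\,+}(\bar g^{\,+})^*.$$
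Hence, for some real $\theta$, we have $\overline{g_{-j}}=e^{\mathrm i\theta}g_j$ for all $j\ge1$. The function $h=e^{\mathrm i\theta/2}(g-g_0)$ is real-valued. ∎

Consequently, for a nonexceptional PSF, (2.2) fails for $\mathcal A$ or for $\mathcal B$.

## 3. Method

Let $S_n$ be the lower shift matrix of order $n$. For a matrix $X$, write $X^{[s]}=X^s$ when $s\ge0$ and $X^{[s]}=(X^*)^{-s}$ when $s<0$. Then
$$K_n=\sum_{s,t}p_{st}\,S_n^{[s]}\otimes S_n^{[t]}.$$
It thus suffices to simplify $S_n$. We do this by gradually mixing the first $m$ pixels with the last $m$. This is an instance of Berg's gradual exchange technique [2]; see also [8, §4].

Fix $2\le m\le n/2$, and put $q=n-m$, $\Delta=\pi/(2(m-1))$ and $\theta_t=t\Delta$. Define
$$x_t=\cos\theta_t\,e_t+\sin\theta_t\,e_{q+t},\qquad y_t=\sin\theta_t\,e_t-\cos\theta_t\,e_{q+t}\qquad(0\le t<m),$$
and $y_t=e_t$ for $m\le t<q$. The matrix $Q=[x_0,\dots,x_{m-1},y_0,\dots,y_{q-1}]$ is orthogonal. Let $C_q=S_q-e_0e_{q-1}^T$ be the skew-circulant shift.

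**Lemma 3.1.** $\|Q^TS_nQ-S_m\oplus C_q\|\le\Delta$.

*Proof.* For $0\le t\le m-2$,
$$S_nx_t=\cos\Delta\,x_{t+1}+\sin\Delta\,y_{t+1},\qquad S_ny_t=-\sin\Delta\,x_{t+1}+\cos\Delta\,y_{t+1}.$$
Also $S_nx_{m-1}=0$, $S_ny_t=y_{t+1}$ for $m-1\le t\le q-2$, and $S_ny_{q-1}=e_q=-y_0$. Hence $Q^TS_nQ=\Theta(S_m\oplus C_q)$, where $\Theta$ rotates $m-1$ disjoint coordinate planes through the angle $\Delta$ and fixes the other coordinates. Finally, $\|\Theta-I\|=2\sin(\Delta/2)\le\Delta$. ∎

Put $\omega_j=(2j+1)\pi/q$ and $F=(e^{-\mathrm i\omega_jt}/\sqrt q)_{0\le t,j<q}$. Then $F^*C_qF=\operatorname{diag}(e^{\mathrm i\omega_j})$. Set
$$W=Q(I_m\oplus F),\qquad \widehat S=S_m\oplus\operatorname{diag}(e^{\mathrm i\omega_j}).$$
Our approximation is
$$\widehat K=(W\otimes W)M(W\otimes W)^*,\qquad M=\sum_{s,t}p_{st}\,\widehat S^{[s]}\otimes\widehat S^{[t]}. \tag{3.1}$$
After a permutation of the indices, $M$ becomes
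$$K_m\ \oplus\ \bigoplus_jT_m\big(f(\cdot,\omega_j)\big)\ \oplus\ \bigoplus_iT_m\big(f(\omega_i,\cdot)\big)\ \oplus\ \operatorname{diag}\big(f(\omega_i,\omega_j)\big). \tag{3.2}$$
The first block is the same blur on an $m\times m$ image. It is followed by $2q$ edge blocks of order $m$ and by $q^2$ scalars. In particular, (3.1) has the form (1.1) with
$$\Lambda=\{(i,j):i<m\text{ or }j<m\},\qquad|\Lambda|=2nm-m^2.$$

Taking the SVD of each block in (3.2) gives an exact SVD $\widehat K=\widehat U\widehat\Sigma\widehat V^*$. The factors are stored implicitly. To apply $\widehat U^*$ or $\widehat V^*$ to an image:

1. apply $Q^T$ along both axes;
2. apply $F^*$ to the last $q$ coordinates along both axes, using FFTs;
3. multiply each block of coordinates by the adjoint of its singular vector matrix.

### 3.1. Time Complexity Analysis

We use exact arithmetic and count $O(b^3)$ operations for a dense SVD of order $b$. Only the $p_{st}$ with $|s|,|t|<n$ enter $K_n$, so any others can be discarded.

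- FFTs give the scalars and the coefficients of the edge blocks in $O(n^2\log n)$ operations.
- The edge SVDs cost $O(nm^3)$.
- The SVD of $K_m$ costs $O(m^6)$.
- Sorting all singular values costs $O(n^2\log n)$.

The total is $O(n^2\log n+nm^3+m^6)$, regardless of the Kronecker rank. Storage is $O(n^2+nm^2+m^4)$. A product with $\widehat U$, $\widehat V$ or an adjoint costs $O(n^2\log n+nm^2+m^4)$.

### 3.2. Approximation Quality

The error is controlled by the first moment
$$\mu=\sum_{s,t}|p_{st}|\,(|s|+|t|).$$

**Theorem 3.2.** *For $2\le m\le n/2$, the approximation (3.1) satisfies*
$$\|K_n-\widehat K\|\le\frac{\pi\mu}{2(m-1)}.$$

*Proof.* The matrices $X=W^*S_nW$ and $\widehat S$ are contractions, and $\|X-\widehat S\|\le\Delta$ by Lemma 3.1. Replacing one factor at a time gives
$$\|X^{[s]}\otimes X^{[t]}-\widehat S^{[s]}\otimes\widehat S^{[t]}\|\le(|s|+|t|)\Delta.$$
Multiply by $|p_{st}|$ and sum. ∎

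For large $n$, the choice $m=\lceil n^{1/3}\rceil$ gives error $O(\mu n^{-1/3})$ in $O(N\log N)$ time and $O(N)$ storage. The choice $m=\lceil n^{1/2}\rceil$ gives error $O(\mu n^{-1/2})$ in $O(n^3)$ time, the cost of the SVD of a single Kronecker product.

Let $\varepsilon$ denote the bound in Theorem 3.2. All $N$ computed singular values are within $\varepsilon$ of the true ones. For every truncation index, the computed TSVD is an exact TSVD of a matrix within $\varepsilon$ of $K_n$. The Tikhonov operators $(K^*K+\alpha^2I)^{-1}K^*$ of the two matrices differ by at most $\varepsilon/\alpha^2$. This follows from the resolvent identity, since that operator is a block of the resolvent of $\left[\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right]$ at $\mathrm i\alpha$.

### 3.3. Optimality of the Core Size

We now show that no choice of bases improves the order of the error. A failure of (2.2) produces a vector near the image boundary that must lie close to the span of the core. Its evolution under a suitable unitary group must also stay close to that span for a long time, which forces the core to be large.

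Constants in this subsection depend only on the PSF. Suppose that (2.2) fails, and fix $a,b,a'\in\mathcal A$ such that
$$Z=T(a)T(b)^*T(a')-T(a')T(b)^*T(a)\ne0.$$
Then $\dim\mathcal A\ge2$, so $d\ge1$. Choose a multiple $y$ of a coordinate vector such that $z=Z^*y$ has norm one. Since $Z$ is banded, $z$ has finite support. Put $G=T(g)^*T(g)$, with $g$ as in Section 2.

**Lemma 3.3.** *The spectral measure $\nu$ of $z$ with respect to $G$ has a nonzero absolutely continuous part.*

*Proof.* Every Toeplitz operator with symbol in $\mathcal A$ annihilates $e_j$ for $j<-d_+$. Hence $z_j=0$ for these $j$. If the last nonzero entry of a vector $v$ has index $t\ge-d_+$, then that of $T(g)v$ has index $t+d_+$, and that of $Gv$ has index $t+d$. Thus $z,Gz,G^2z,\dots$ are linearly independent, and $\nu$ has infinite support. It remains to show that the singular part of $\nu$ has finite support.

For $\operatorname{Im}\lambda>0$, let $u$ be the unique $\ell^2$ solution of $(G-\lambda)u=z$, and put $\Phi(\lambda)=z^*u$. The matrix $G$ has bandwidth $d$. Apart from finitely many rows it agrees with $T(|g|^2)$, whose outermost diagonals are nonzero. Therefore, for a fixed sufficiently large $s\ge d$, the equations with indices $i\ge s$ are equivalent to
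$$v_{i+1}=\Gamma(\lambda)v_i,\qquad v_i=(u_{i-d},\dots,u_{i+d-1})^T,$$
where the companion matrix $\Gamma(\lambda)$ is polynomial in $\lambda$. The first $s$ equations involve only $u_0,\dots,u_{s+d-1}$. The sequence generated from these entries is square summable exactly when
$$\prod_{j=1}^{2d}\big(\Gamma(\lambda)-\zeta_jI\big)v_s=0\quad\text{for some }\zeta_1,\dots,\zeta_{2d}\text{ with }|\zeta_j|<1.$$

These are finitely many polynomial conditions on real and imaginary parts. By the Tarski–Seidenberg theorem, any set defined from such conditions using quantifiers over the reals is semialgebraic [3]. So the graph of $\Phi$ is semialgebraic, as is
$$\{x\in\mathbb R:\operatorname{Im}\Phi(x+\mathrm it)\to\infty\text{ as }t\downarrow0\}.$$
For the Cauchy transform of any finite positive measure, this set has Lebesgue measure zero and carries the singular part [15, Ch. 3]. A semialgebraic subset of $\mathbb R$ of measure zero is finite. ∎

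**Lemma 3.4.** *Suppose that (2.2) fails. Let $U,V$ be unitary of order $n$, and let $J\subset\{0,\dots,n-1\}$. If every $U^*T_n(a^{(s)})V$ is within $\delta$ of $\mathcal M(J)$, then*
$$|J|+1\ge c\min(n,1/\delta).$$

*Proof.* By decreasing $c$, we may assume that $n$ is large and $\delta$ is small. Identify $\mathbb C^n$ with the first $n$ coordinates of $\ell^2$. Let $\mathcal C=\operatorname{span}\{Ve_i:i\in J\}$, with orthogonal projector $P$.

By Lemma 3.3, there is a Borel set $\Omega$ on which $\nu$ is nonzero and has a density bounded by some $D$. Put $z_1=\mathbf 1_\Omega(G)z$ and $\kappa=\|z_1\|>0$. For $u\in\ell^2$, the spectral theorem gives
$$u^*e^{\mathrm itG}z_1=\int_\Omega e^{\mathrm itx}\phi(x)\,d\nu(x),\qquad\|\phi\|_{L^2(\nu)}\le\|u\|.$$
By Plancherel's theorem, the integral over $t$ of its squared modulus is at most $2\pi D\|u\|^2$. Summing over an orthonormal basis of $\mathcal C$ gives
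$$\int_{\mathbb R}\|Pe^{\mathrm itG}z_1\|^2\,dt\le2\pi D|J|. \tag{3.3}$$

By linearity, for each $\varphi\in\{a,b,a',g\}$ there is $M_\varphi\in\mathcal M(J)$ within $C\delta$ of $U^*T_n(\varphi)V$. Define
$$G'=VM_g^*M_gV^*,\qquad z'=V\big(M_aM_b^*M_{a'}-M_{a'}M_b^*M_a\big)^*U^*y.$$
The Hermitian matrix $G'$ leaves $\mathcal C$ invariant and is within $C\delta$ of $G_n=T_n(g)^*T_n(g)$. The expression in parentheses is supported in $J\times J$, because diagonal matrices commute. Thus $z'\in\mathcal C$. For large $n$, replacing $T$ by $T_n$ does not change $Z^*y$, so $\|z-z'\|\le C\delta$.

Bandedness also gives $G_n^jz=G^jz$ for $j\le c_1n$. The tails of the exponential series then give
$$\|e^{\mathrm itG_n}z-e^{\mathrm itG}z\|\le4\cdot2^{-c_1n}\qquad\text{for }|t|\le c_2n,\quad c_2=\frac{c_1}{2e\|g\|_\infty^2}.$$
We have $e^{\mathrm itG'}z'\in\mathcal C$ and $\|e^{\mathrm itG_n}-e^{\mathrm itG'}\|\le|t|\,\|G_n-G'\|$. In the same range of $t$, therefore,
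$$\|(I-P)e^{\mathrm itG}z\|\le C_1\delta(1+|t|)+4\cdot2^{-c_1n}.$$

Let $t_0=\min\{c_2n,\kappa/(8C_1\delta)\}$, which we may assume is at least one. For $0\le t\le t_0$, the last bound is at most $\kappa/2$. Hence
$$\kappa^2=(e^{\mathrm itG}z_1)^*e^{\mathrm itG}z\le\|Pe^{\mathrm itG}z_1\|+\kappa^2/2.$$
Substitution in (3.3) gives $t_0\kappa^4/4\le2\pi D|J|$. ∎

We can now prove the main result. Its lower bound allows an additional correction of rank $\rho$.

**Theorem 3.5.** *Fix a finitely supported PSF. If it is exceptional, then $E_n(0)=0$ for all $n$. Otherwise there are $c,C>0$ such that, for $n\ge C$ and $0\le k\le cn^2$,*
$$c\,\frac n{n+k}\le E_n(k)\le C\,\frac n{n+k}.$$
*In the latter case, every $\widehat K$ of the form (1.1) with $|\Lambda|\le k$ also satisfies*
$$\sigma_{\rho+1}(K_n-\widehat K)\ge c\,\frac n{n+k}-\frac\rho n\qquad(0\le\rho<n^2). \tag{3.4}$$

*Proof.* The exceptional case was treated in Section 2. For the upper bound, take $\widehat K=0$ if $k<4n$, and otherwise use Theorem 3.2 with $m=\lfloor k/(2n)\rfloor$.

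It remains to prove (3.4). By Lemma 2.2, after interchanging the axes if necessary, (2.2) fails for $\mathcal A$. Put $\varepsilon=\sigma_{\rho+1}(K_n-\widehat K)$ and $\delta=\varepsilon+\rho/n$. We may assume that $\delta$ is below a small constant, since otherwise (3.4) holds for small $c$. Write
$$K'=\sum_sA_s\otimes B_s,\qquad A_s=U_A^*T_n(a^{(s)})V_A,\quad B_s=U_B^*T_n(b^{(s)})V_B.$$

*Step 1: bounding the approximant.* Weyl's inequality gives $\sigma_{\rho+1}(M)\le\|f\|_\infty+\varepsilon$. Form $M'$ by setting the singular values of $M$ above this level to zero. Then $M'\in\mathcal M(\Lambda)$ and $\operatorname{rank}(M-M')\le\rho$. Thus
$$K'-M'=E+L,\qquad\|E\|\le\varepsilon,\quad\operatorname{rank}L\le2\rho,\quad\|L\|\le C.$$
In particular, the Frobenius and nuclear norms satisfy $\|E+L\|_F^2\le C\delta n^2$ and $\|L\|_*\le C\delta n$.

*Step 2: the diagonals of the $B_s$.* The Gram matrices $(n^{-1}\operatorname{tr}A_s^*A_t)$ and $(n^{-1}\operatorname{tr}B_s^*B_t)$ do not depend on the unitary factors. They converge to the $L^2$ Gram matrices of the two bases in (2.1). For large $n$, their eigenvalues are therefore at least some $\gamma>0$.

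Let $B_s^\circ$ be $B_s$ with its diagonal removed. Every nonzero entry of $\sum_sA_s\otimes B_s^\circ$ is an off-diagonal entry of $K'$. It either lies in $\Lambda\times\Lambda$ or equals the corresponding entry of $E+L$. Hence
$$\gamma n\sum_s\|B_s^\circ\|_F^2\le\Big\|\sum_sA_s\otimes B_s^\circ\Big\|_F^2\le k\|f\|_\infty^2+C\delta n^2.$$
For small $\delta$ and $k/n^2$, this implies $\sum_s\|B_s^\circ\|_F^2\le\gamma n/2$.

Let $\beta(j)\in\mathbb C^R$ have entries $\beta_s(j)=(B_s)_{jj}$. These vectors are uniformly bounded. For every unit vector $w\in\mathbb C^R$,
$$\sum_j|w^T\beta(j)|^2=\Big\|\sum_sw_sB_s\Big\|_F^2-\Big\|\sum_sw_sB_s^\circ\Big\|_F^2\ge\frac{\gamma n}2. \tag{3.5}$$

*Step 3: selecting slices.* For an $N\times N$ matrix $X$, put $X^{(j)}=(I\otimes e_j)^*X(I\otimes e_j)$. Let $\Lambda_j=\{i:(i,j)\in\Lambda\}$. Call $j$ *good* if
$$|\Lambda_j|\le Hk/n\qquad\text{and}\qquad\|L^{(j)}\|\le H\delta.$$
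Since $\sum_j|\Lambda_j|\le k$ and $\sum_j\|L^{(j)}\|\le\|L\|_*$, at most $Cn/H$ indices are not good. Fix $H$ so large that they contribute at most $\gamma n/4$ to (3.5).

For every unit $w$, some good $j$ now has $|w^T\beta(j)|\ge\sqrt\gamma/2$. We can thus choose good indices $j_1,\dots,j_R$ successively so that each $\beta(j_r)$ is at distance at least $\sqrt\gamma/2$ from the span of its predecessors. The matrix with these rows has bounded entries and determinant of modulus at least $(\gamma/4)^{R/2}$. Its inverse is therefore bounded.

Put $J=\bigcup_r\Lambda_{j_r}$, so that $|J|\le Ck/n$. For each selected $j$,
$$\sum_s\beta_s(j)A_s=(M')^{(j)}+E^{(j)}+L^{(j)}$$
is within $C\delta$ of $\mathcal M(J)$. Solving these $R$ equations shows that every $A_s$ is within $C\delta$ of $\mathcal M(J)$. Lemma 3.4 now gives
$$1+k/n\ge c'\min(n,1/\delta)$$
for some $c'>0$. For large $n$ and small $k/n^2$, the left side is less than $c'n$. Hence $\delta\ge c'n/(n+k)$, which proves (3.4). ∎

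### 3.4. Wide Point-Spread Functions

The moment $\mu$ grows with the width of the PSF. Bases adapted to the symbol give a different bound, at the price of logarithmic factors. We now allow PSFs of infinite support with bounded symbols.

We use a consequence of [10, Corollary 1]. If $\chi$ is the indicator of an interval in $[-\pi,\pi]$ of length $\ell\in(0,2\pi)$, and $0<\kappa<1$, then $T_n(\chi)$ has at least
$$\frac{n\ell}{2\pi}-\frac2{\pi^2}\log(4n)\log\frac8{\kappa^2}-3 \tag{3.6}$$
eigenvalues in $[1-\kappa^2,1]$. The cited result concerns centered intervals; translating the interval is a diagonal unitary similarity.

**Theorem 3.6.** *Partition each side of $[-\pi,\pi]^2$ into $L\ge2$ intervals. Let $\tilde f$ be constant on the resulting rectangles, and let $0<\delta<1$. There is an $m=O(L\log(4n)\log(L/\delta))$ and an approximation*
$$\widehat K=(W_A\otimes W_B)M(W_A\otimes W_B)^*,\qquad\|T_n(\tilde f)-\widehat K\|\le\delta\|\tilde f\|_\infty,$$
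*with $W_A,W_B$ unitary. Up to permutation, $M$ is a direct sum of one block of order at most $m^2$, copies of at most $2L$ blocks of order at most $m$, and scalars. An implicit SVD of $\widehat K$ costs $O(Ln^3+m^6)$ operations. If $\tilde f$ is real, then $\widehat K$ is Hermitian.*

*Proof.* Put $\kappa=\delta/(24\sqrt L)$. Let $\chi_1,\dots,\chi_L$ be the indicators of the intervals on the first axis. Let $X_i$ contain orthonormal eigenvectors of $T_n(\chi_i)$ for its eigenvalues in $[1-\kappa^2,1]$. By (3.6), the matrix $X=[X_1,\dots,X_L]$ has at least $n-m$ columns, with $m\ge L$ of the stated order.

Define the isometry $\mathcal J:\mathbb C^n\to L^2(d\xi/2\pi)$ by $\mathcal Je_j=e^{\mathrm ij\xi}$, so that $T_n(\chi_i)=\mathcal J^*\chi_i\mathcal J$. Put $Y=[\chi_1\mathcal JX_1,\dots,\chi_L\mathcal JX_L]$. Since $\|(1-\chi_i)\mathcal JX_i\|\le\kappa$, we have $\|\mathcal JX-Y\|\le\kappa\sqrt L$. Moreover, $Y^*Y$ is diagonal with entries in $[1-\kappa^2,1]$.

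It follows that $X$ has full column rank and singular values within $2\kappa\sqrt L$ of one. Its polar factor $Z=[Z_1,\dots,Z_L]$ has orthonormal columns, and
$$\|\mathcal JZ-Y\|\le3\kappa\sqrt L=\delta/8.$$
Complete $Z$ to a unitary matrix $W_A$, and set
$$\Pi=I-ZZ^*,\qquad\widehat T_i=\Pi T_n(\chi_i)\Pi+Z_iZ_i^*.$$

Let $F_1,\dots,F_L$ be square contractions of a common order. Put $\mathbf T=\sum_iT_n(\chi_i)\otimes F_i$ and $D=\bigoplus_iI\otimes F_i$, with blocks matching those of $Z$. The contraction $\sum_i\chi_i\otimes F_i$ maps $Y\otimes I$ to $(Y\otimes I)D$. Therefore
$$\|\mathbf T(Z\otimes I)-(Z\otimes I)D\|\le\delta/4,$$
and the same holds for $\mathbf T^*$ and $D^*$. Suppressing the factors $\otimes I$, we have
$$\mathbf T-\sum_i\widehat T_i\otimes F_i=(\mathbf TZ-ZD)Z^*+Z(Z^*\mathbf T-DZ^*)\Pi.$$
This difference has norm at most $\delta/2$.

Construct $W_B$ and $\widehat T_j'$ in the same way on the second axis. With $\tilde f_{ij}$ denoting the values of $\tilde f$, put
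$$\widehat K=\sum_{i,j}\tilde f_{ij}\,\widehat T_i\otimes\widehat T_j'.$$
On either axis, both the original and the modified matrices are positive semidefinite and sum to $I$. A linear combination of either family thus has norm at most its largest coefficient in modulus. Applying the preceding estimate once on each axis proves the error bound.

In the basis $W_A$, each $\widehat T_i$ consists of a block on the range of $\Pi$ and a coordinate projector. This gives the stated form of $M$. The bases cost $O(Ln^3)$ operations, and forming and factoring the distinct blocks costs $O(m^6)$. ∎

For nonnegative symbols this gives relative accuracy above a noise threshold.

**Corollary 3.7.** *Let $f\ge0$ be continuously differentiable on $[-\pi,\pi]^2$. Let $0<\tau\le\|f\|_\infty$ and $0<\varepsilon<1$, and put*
$$v=\int\sup_\eta|\partial_\xi\log(f+\tau)|\,d\xi+\int\sup_\xi|\partial_\eta\log(f+\tau)|\,d\eta.$$
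*Theorem 3.6, with $L=O(1+v/\varepsilon)$ and $\delta=\varepsilon\tau/(2\|f\|_\infty)$, gives a Hermitian $\widehat K$ such that*
$$-\varepsilon(K_n+\tau I)\preceq\widehat K-K_n\preceq\varepsilon(K_n+\tau I).$$
*In particular, the ordered eigenvalues of $\widehat K$ approximate every singular value $\sigma_j(K_n)\ge\tau$ with relative error at most $2\varepsilon$.*

*Proof.* Choose the intervals so that each contributes at most $\varepsilon/8$ to the corresponding integral. On each rectangle, let $\tilde f$ equal the value of $f$ at one point. Then $|\log(\tilde f+\tau)-\log(f+\tau)|\le\varepsilon/4$, so $|\tilde f-f|\le(\varepsilon/2)(f+\tau)$. The map $T_n$ preserves order, and Theorem 3.6 adds an error of norm at most $\varepsilon\tau/2$. The last claim follows from the minimax principle. ∎

## 4. Examples

**The Laplacian.** The symbol $(2-2\cos\xi)+(2-2\cos\eta)$ is exceptional. This matrix, used in [6] to illustrate low Kronecker rank, needs no core.

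**Motion blur.** The two-pixel diagonal blur $f=(1+e^{\mathrm i(\xi+\eta)})/2$ also has rank two. It is not exceptional, because $\mathcal A=\operatorname{span}\{1,e^{\mathrm i\xi}\}$ is not closed under conjugation. Without a core, every choice of Kronecker bases leaves an error bounded away from zero as $n$ grows. Since $\mu=1$, the approximation (3.1) has error at most $\pi/(2(m-1))$.

**Rotated Gaussian blur.** Let $f=\exp(-w^2\mathcal Q(\xi,\eta))$ on $[-\pi,\pi]^2$, where $\mathcal Q$ is a fixed positive definite quadratic form and $w$ is the width. Take $\tau\le1/2$. In the variable $u=w(\xi,\eta)$, the gradient of $\log(f+\tau)$ has norm at most
$$C|u|\min\big(1,e^{-c|u|^2}/\tau\big).$$
Put $r^2=(2/c)\log(1/\tau)$. This bound is $O(r)$ for $|u|\le r$ and $O(e^{-c|u|^2/4})$ elsewhere. Hence $v=O(\log(1/\tau))$, and Corollary 3.7 applies with
$$m=O\Big(\frac1\varepsilon\,\log\frac1\tau\,\log(4n)\,\log\frac1{\varepsilon\tau}\Big).$$
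This bound is independent of $w$ and of the number of singular values above $\tau$.

## 5. Related Work

### 5.1. Kronecker Decompositions

The methods of [9] and [6] are special cases of (1.1). The error bounds in [6] involve the discarded blocks of the transformed matrix, and do not say how large a core is needed. That method aims at a truncated SVD, whereas $E_n(k)$ measures the error in the whole matrix. Recent work addresses the computation of the Kronecker sum [1] and bounds on its length [5]. We know of no earlier sharp bound for (1.1) optimized over the bases.

### 5.2. Matrix Algebra Approximations

Serra Capizzano and Tyrtyshnikov [13, 14] showed that circulant-like algebras cannot provide superlinear preconditioners for general multilevel Toeplitz matrices. Their setting uses partially equimodular bases, which include the usual trigonometric transforms.

Inequality (3.4) gives an obstruction for all Kronecker bases, even when they depend on the PSF and differ on the left and right. With $k=0$, it shows that every nonexceptional PSF leaves at least a constant multiple of $n$ singular values of the error bounded away from zero. Theorem 3.5 also determines the size of the core needed to remove them.

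### 5.3. Other SVD Methods

Bidiagonalization and randomized methods [7] return singular vectors explicitly, so $k$ vectors require at least $Nk$ operations. Structured divide-and-conquer eigensolvers [16] use implicit factors and reach high accuracy. Their cost grows quadratically with the off-diagonal rank, which is generally of order at least $n$ here. We are not aware of a previous $O(N\log N)$ approximate SVD with unitary factors whose spectral norm error tends to zero for every fixed finitely supported PSF.

### 5.4. Sources of the Techniques

Besides Berg's technique, rotations like those in Lemma 3.1 occur in smooth orthogonal periodization [17]. Lemma 2.2 adapts the shift calculations of Brown and Halmos [4] to triple products. Estimate (3.3) is a standard tool of the Kato–Rosenblum theory [11, Ch. X]. The near orthogonality of modulated prolate vectors used in Theorem 3.6 was studied by Zhu and Wakin [18].

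## 6. Concluding Remarks

For a fixed finitely supported PSF with zero boundary conditions, Kronecker bases either give an exact SVD or leave an optimal error of order $n/(n+k)$ in the range of Theorem 3.5. Rapid decay of the Kronecker terms can improve the constants but does not change this order. An explicit core attains the order and is cheap to factor.

The results are theoretical, and we report no numerical experiments. The constants in the lower bound are not explicit, and the $O(m^6)$ cost of the corner block can dominate at moderate image sizes. A cheaper treatment of that block would improve the accuracy attainable in $O(N\log N)$ time.

## References

[1] A. Alsubhi and R. Renaut, *Split Bregman isotropic and anisotropic image deblurring with Kronecker product sum approximations using single precision enlarged-GKB or RSVD algorithms to provide low rank truncated SVDs*, arXiv:2410.00233.

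[2] I. D. Berg, *On approximation of normal operators by weighted shifts*, Michigan Math. J., 21 (1975), pp. 377–383.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] A. Brown and P. R. Halmos, *Algebraic properties of Toeplitz operators*, J. Reine Angew. Math., 213 (1964), pp. 89–102.

[5] A. Fuller, M. Español, and M. Kilmer, *Structure-informed bounds on the Kronecker rank of block-structured matrices*, arXiv:2605.30908.

[6] C. Garvey, C. Meng, and J. G. Nagy, *Singular value decomposition approximation via Kronecker summations for imaging applications*, arXiv:1803.11525.

[7] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[8] D. Herrera, *Constructing nearby commuting matrices for reducible representations of su(2) with an application to Ogata's theorem*, arXiv:2212.06012.

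[9] J. Kamm and J. G. Nagy, *Kronecker product and SVD approximations in image restoration*, Linear Algebra Appl., 284 (1998), pp. 177–192.

[10] S. Karnik, J. Romberg, and M. A. Davenport, *Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences*, Appl. Comput. Harmon. Anal., 55 (2021); arXiv:2006.00427.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[12] M. K. Ng, R. H. Chan, and W.-C. Tang, *A fast algorithm for deblurring models with Neumann boundary conditions*, SIAM J. Sci. Comput., 21 (1999), pp. 851–866.

[13] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 431–439.

[14] S. Serra Capizzano and E. Tyrtyshnikov, *How to prove that a preconditioner cannot be superlinear*, Math. Comp., 72 (2003), pp. 1305–1316.

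[15] G. Teschl, *Mathematical Methods in Quantum Mechanics*, AMS, 2009.

[16] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, *Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions*, SIAM J. Sci. Comput., 38 (2016), pp. A1358–A1382.

[17] M. V. Wickerhauser, *Smooth localized orthonormal bases*, C. R. Acad. Sci. Paris Sér. I, 316 (1993), pp. 423–427.

[18] Z. Zhu and M. B. Wakin, *Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries*, J. Fourier Anal. Appl., 23 (2017), pp. 1263–1310.
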